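# ON THE COST OF ELIMINATING FREE VARIABLES IN INTERIOR POINT METHODS

Claude

*Autonomous unpublished manuscript*

The free variables of a linear programming problem can be regularized during the interior point iterations or eliminated in presolve. Mészáros combined the two techniques and observed that elimination hardly increased the work per iteration. We determine the worst-case trade-off between them in the symbolic model of sparse factorization. Suppose that the free columns are linearly independent and that the normal equations can be formed and factored with storage $N$. Then pivots chosen for sparsity alone eliminate all but at most $r$ free variables and leave storage $O(N^2/(r+N^{1/2}))$, for any $r\le N$. If $N$ measures arithmetic work, the bound is $O(N^2/(r+N^{1/3}))$. Both bounds are tight for $r$ up to a small constant fraction of $N$. The lower bounds hold for every linear formulation of the feasible set that has at most $r$ more variables than the problem has nonnegative ones. Complete elimination therefore has worst-case exponents $3/2$ and $5/3$. The Markowitz rule of Mészáros, with its published tolerances and in exact arithmetic, has exponents $2$ and $3$.

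KEY WORDS: Interior Point Methods, Free Variables, Presolve, Fill-in, Extended Formulations

## 1 INTRODUCTION

Interior point methods for linear programming (LP) usually obtain the search direction from a positive definite system of normal equations. A free variable has no barrier term and does not fit into this system. It can be split into two nonnegative variables, regularized, or eliminated. The first two remedies preserve sparsity, but splitting destroys the dual interior and regularization perturbs the direction. Elimination is exact, but it creates nonzeros. The same choice arises in conic optimization [2, 7].

Mészáros [9] proposed to eliminate the free variables that pass a threshold Markowitz test and to regularize the others. He measured the effect by the nonzeros and the floating point operations of one factorization. On his test problems these rarely grew much, and sometimes they fell sharply. Substitution under such local tests is now a standard presolve step [1]. This raises the question of how far a better presolve could go. Could it remove all free variables, or nearly all, at a small cost?

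The closest earlier results concern null space bases, since complete elimination multiplies the constraints by a basis of the left null space of the free columns. Finding a sparsest basis is NP-hard [3]. Stern and Vavasis [13] construct sparse bases by nested dissection. Gilbert, Ng and Peyton [5] prove tight bounds, in terms of separators, on the nonzeros of orthogonal factors. Our upper bound for complete elimination adapts this dissection argument. These works, however, bound a basis or a factor of a given matrix. They do not rule out a presolve that keeps some free variables, introduces new variables, or describes the feasible set in another way. Lower bounds for extended formulations [4, 12, 15] allow such changes, but they count inequalities and not fill-in. We know of no earlier tight bound for partial elimination, nor of one that covers all formulations.

The aim of this paper is to give such bounds. Table 1 lists them.

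TABLE 1: Worst-case order of the cost after presolve, for problems of cost at most $N$ with independent free columns. Here $r\le c_0N$ for a small constant $c_0>0$.

| Presolve | Storage | Work |
|---|---|---|
| Best pivots leaving at most $r$ free variables | $N^2/(r+N^{1/2})$ | $N^2/(r+N^{1/3})$ |
| Best formulation with at most $r$ extra variables | $N^2/(r+N^{1/2})$ | $N^2/(r+N^{1/3})$ |
| Best complete elimination | $N^{3/2}$ | $N^{5/3}$ |
| Rule of [9], in exact arithmetic | $N^2$ | $N^3$ |

Section 2 defines the costs and the admissible formulations. Section 3 constructs the pivots. Section 4 proves the matching lower bound, which is our main result. Section 5 examines the rule of [9], and Section 6 discusses the scope of the results.

## 2 THE COST OF AN INTERIOR POINT ITERATION

We study the problem

$$\min\ c^Tx,\qquad Ax=b,\qquad x_j\ge0\ \ (j\notin F). \tag{1}$$

As in [9], we assume throughout that $A$ has full row rank and that the matrix $A_F$ of free columns has full column rank. The number of *nonnegative* variables is denoted by $n$.

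Suppose the vertices of a graph $G$ are eliminated in some order, the later neighbors of each vertex being joined into a clique. The result is the *filled graph*. Let $d_v$ be one plus the number of later neighbors of $v$ in it. This is the column count of the symbolic Cholesky factor. For $p\in\{1,2\}$ put

$$\varphi_p(G)=\min_{\text{orders}}\ \sum_v d_v^{\,p}.$$

Thus $\varphi_1$ is the storage of the factor, and $\varphi_2$ is the work of the usual factorization up to a constant. Neither increases on passing to a subgraph. If $G$ has $V$ vertices and $E$ edges, then $\sum d_v\ge V+E$, and the Cauchy–Schwarz inequality gives

$$\varphi_p(G)\ge (V+E)^p/V^{p-1}. \tag{2}$$

Let $H(A)$ be the graph of the normal equations, in which two rows are adjacent if some column is nonzero in both. Let $K(A)$ be the graph of the augmented system, that is, the bipartite graph of the nonzeros of $A$. If column $j$ has $\kappa_j$ nonzeros, define

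$$\operatorname{cost}_p(A)=\sum_j(\kappa_j+1)^p+\varphi_p(H(A)). \tag{3}$$

This is the storage ($p=1$) or work ($p=2$) of forming and factoring the normal equations when the free variables are regularized. It is at least the number of rows plus the number of columns. Ordering the columns first shows that $\varphi_p(K(A))\le\operatorname{cost}_p(A)$. We prove upper bounds for $\operatorname{cost}_p$ and lower bounds for both $\varphi_p(H)$ and $\varphi_p(K)$. The conclusions therefore hold whichever system is factored after presolve.

A *pivot* on $a_{ij}\ne0$, with $j\in F$, solves row $i$ for $x_j$ and substitutes the result. For the lower bound we allow much more. Let $P\subseteq\mathbb R^n$ be the projection of the feasible set of (1) onto its nonnegative variables. A *formulation of excess at most $r$* is a system

$$Bz=h,\qquad \underline z\le z\le\overline z \tag{4}$$

with at most $n+r$ variables whose solution set is mapped onto $P$ by some affine map. The coefficients are arbitrary real numbers and the bounds may be infinite. An inequality row is written with a slack, which counts as a variable.

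Any sequence of pivots and row operations that leaves $r$ free variables gives a formulation of excess at most $r$. Splitting those variables raises the excess to at most $2r$. In general the variables of (4) need not include any variable of (1).

## 3 ELIMINATION ALONG A DISSECTION

In this section we set aside a small set of rows and pivot inside the components that remain. Fix $p$ and suppose that $\operatorname{cost}_p(A)\le N$. Take a row order that attains $\varphi_p(H(A))$, and let $G$ be the filled graph. Write

$$\omega(U)=\sum_{v\in U}d_v^{\,p},\qquad \sigma=\frac1{p+1}.$$

We call $\omega(U)$ the weight of $U$. The total weight is at most $N$. A clique $U$ has weight at least $1^p+\dots+|U|^p$, so

$$|U|\le2\,\omega(U)^{\sigma}\qquad\text{for every clique }U. \tag{5}$$

A *dissection forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. Every connected set of vertices then contains a vertex that is an ancestor of all the others. The *height* is the largest number of vertices on a path to a root.

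Let $T$ be the elimination forest of $G$, and let $S_v$ consist of $v$ and its later neighbors. We use three standard facts [8]:

- $T$ is a dissection forest of $G$.
- $S_v$ is a clique of size $d_v$.
- If $u\in S_v$, then $u\in S_t$ for every $t$ on the path of $T$ from $v$ to $u$.

The first lemma is nested dissection with the clique separators of Gilbert, Rose and Edenbrandt [6].

**Lemma 3.1.** *Every induced subgraph $G[U]$ has a dissection forest of height at most $10\,\omega(U)^\sigma$.*

*Proof.* We use induction on $|U|$ and may assume that $G[U]$ is connected. Let $v$ be a lowest vertex of $T$ whose subtree contains more than half of the weight of $U$. A component of $G[U\setminus S_v]$ lies either in the subtree of one child of $v$ or outside the subtree of $v$. Its weight is therefore at most $\omega(U)/2$.

Arrange $U\cap S_v$ as a path and attach the forests of these components below it. By (5), the height is at most

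$$2\,\omega(U)^\sigma+10\,(\omega(U)/2)^\sigma\le10\,\omega(U)^\sigma,$$

because $2^{-1/3}<0.8$. □

For a set $X$ of rows and a component $C$ of $G-X$, let $\partial C\subseteq X$ be the set of neighbors of $C$.

**Lemma 3.2.** *For every integer $W\ge2$ there is a set $X$ with $|X|\le8N/W^p$ such that:*

*(a) every component $C$ of $G-X$ has $\omega(C)\le W^{p+1}$ and $|\partial C|\le9W$;*

*(b) there is a graph $G^*\supseteq G[X]$ on $X$ in which every $\partial C$ is a clique, and $\varphi_p(G^*)=O(NW)$.*

*Proof.* Repeatedly choose a lowest vertex of $T$ whose remaining subtree has weight more than $W^{p+1}$, mark it, and discard that subtree. This marks at most $N/W^{p+1}$ vertices. Then mark all lowest common ancestors of pairs of marked vertices. Their number at most doubles, and the marked set becomes closed under lowest common ancestors.

Call the components of $T$ without its marked vertices *pieces*. A piece $Q$ has weight at most $W^{p+1}$. At most one marked vertex has its parent in $Q$, since the lowest common ancestor of two such vertices would lie in $Q$.

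Call $v$ *heavy* if $d_v>W$. Let $X$ be the union of the sets $S_v$ over all marked or heavy $v$.

We first count the vertices of $X$. Let $U$ be a piece or the whole vertex set, and let $Y_U$ be the set of $u\in U$ that lie in $S_v$ for some heavy $v\in U$. Such a $u$ belongs to at least $\binom Wp$ subsets of $S_v$ of size $p+1$. Each subset is a clique whose first vertex is on the path from $v$ to $u$, and hence in $U$. There are $\sum_{t\in U}\binom{d_t-1}{p}\le\omega(U)/p!$ cliques of size $p+1$ with first vertex in $U$. Double counting gives

$$|Y_U|\le\frac{(p+1)\,\omega(U)}{p!\binom Wp}\le\frac{6\,\omega(U)}{W^p}. \tag{6}$$

The marked vertices that are not heavy contribute at most $2N/W^p$ further vertices. Thus $|X|\le8N/W^p$.

Now let $Q$ be a piece and $u\in(X\cap Q)\setminus Y_Q$. Then $u\in S_v$ for some descendant $v\notin Q$. The path from $v$ to $u$ passes through the unique marked vertex $s$ whose parent is in $Q$, so $u\in S_s$. Applying (6) to $Q$ and (5) to $S_s\cap Q$, we obtain

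$$|X\cap Q|\le8W. \tag{7}$$

To prove (a), consider an edge $uv$ with $u$ earlier than $v$ and $v\notin X$. No vertex $t$ on the path from $u$ to $v$ is marked, because $v\in S_t$. So $u$ and $v$ lie in the same piece. It follows that each component $C$ lies in one piece $Q$, which bounds its weight.

Let $t$ be the last vertex of $C$, which is an ancestor of all the others. An earlier neighbor of $v\in C$ lies in $Q$, as just shown. A later neighbor either lies on the path from $v$ to $t$, and so in $Q$, or belongs to $S_t$. Hence $\partial C\subseteq(X\cap Q)\cup S_t$. Since $t\notin X$ we have $d_t\le W$, and (7) proves (a).

To prove (b), let $q$ be the top vertex of the piece $Q$ and put $Z_Q=X\cap(Q\cup S_q)$. For $v\in Q$ we have $S_v\subseteq Q\cup S_q$. In particular $\partial C\subseteq Z_Q$ for every component $C\subseteq Q$. Form $G^*$ from $G[X]$ by making every $Z_Q$ a clique.

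Since $S_q$ is already a clique, every edge added for $Q$ has its earlier end in $Q$. In the original order, a marked vertex therefore keeps its later neighbors. The later neighbors of a vertex of $X\cap Q$ lie in the clique $Z_Q$. So this order creates no fill in $G^*$, and by (7),

$$\varphi_p(G^*)\le N+\sum_Q|X\cap Q|\,(8W+d_q)^p\le N+2(8W)^p|X|+16W\sum_Q d_q^{\,p}=O(NW).\qquad\square$$

**Lemma 3.3.** *Let $X$ be a set of rows, and let a dissection tree be given for each component of $G-X$. All but at most $|X|$ free variables can be eliminated by pivots outside $X$, with the following result. A column that was zero outside $X$ is unchanged. Every other remaining column is supported, for some component $C$, on the union of $\partial C$ and one path to the root in the tree of $C$.*

*Proof.* Scan the rows outside $X$, descendants before ancestors. Put a row into $R$ if its part in $A_F$ is independent of those of the rows already in $R$. Deleting the rows $X$ lowers the rank of $A_F$ by at most $|X|$, so $|R|\ge|F|-|X|$.

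Choose $E\subseteq F$ such that $A_{RE}$ is square and nonsingular, and eliminate $E$ by pivots in $R$. Each row $i\notin R$ is replaced by

$$A_i-\sum_{l\in R}\lambda_{il}A_l,\qquad \lambda_i=A_{iE}A_{RE}^{-1}.$$

If $i\notin X$, then $\lambda_i$ expresses row $i$ of $A_F$ through earlier rows of $R$. The set $\{i\}\cup\operatorname{supp}\lambda_i$ is a minimal dependent set of rows of $A_F$. It is connected in $H(A)$, since otherwise the dependence would split into two. Its last element is $i$. Therefore $\lambda_{il}\ne0$ only if $l$ is a descendant of $i$.

The support of a column of $A$ is a clique of $G$, so it meets at most one component. Hence $A_{RE}$ and its inverse are block diagonal with respect to the components. If $i\in X$, $l\in C$ and $\lambda_{il}\ne0$, then row $i$ is nonzero in a column that meets $C$. Thus $i\in\partial C$.

Finally, take a column that meets $C$. Its rows in $C$ lie on one path to the root, and its other rows lie in $\partial C$. By the two preceding paragraphs, new nonzeros appear only on this path or in $\partial C$. A column that is zero outside $X$ is zero in all pivot rows and does not change. □

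**Theorem 3.4.** *Let $p\in\{1,2\}$, $\operatorname{cost}_p(A)\le N$ and $0\le r\le N$. There is a sequence of pivots that leaves at most $r$ free variables and a matrix $A'$ with*

$$\operatorname{cost}_p(A')=O\!\left(\frac{N^2}{r+N^{1/(p+1)}}\right).$$

*Proof.* First apply Lemmas 3.1 and 3.3 with $X=\emptyset$. All free variables are eliminated, and each remaining column is supported on one path to a root. Order descendants before ancestors. Then every $\kappa_j$ and every $d_v$ of the new problem is at most $10N^\sigma$. The cost is $O(N^{1+p\sigma})=O(N^2/N^\sigma)$.

If $r\ge1$, we may instead take $W=\lceil(8N/r)^{1/p}\rceil$ and the set $X$ of Lemma 3.2. Then $|X|\le r$, and Lemma 3.1 gives each component a tree of height at most $10W$. After the pivots of Lemma 3.3, every changed column has at most $19W$ nonzeros.

Extend $G^*$ by joining each vertex of each component $C$ to its ancestors and to $\partial C$. This graph contains $H(A')$. Eliminate the vertices outside $X$ first, descendants before ancestors. This creates no fill, and each of them has $d_v\le19W$. Hence

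$$\operatorname{cost}_p(A')=O(NW^p)+\varphi_p(G^*)=O(N^2/r).$$

The better of the two constructions gives the stated bound. □

The proof needs only some row order in which the cost (3) is at most $N$. Given such an order, the pivots are found in polynomially many arithmetic operations.

## 4 A LOWER BOUND FOR ALL FORMULATIONS

Our example consists of many small *cells* of nonnegative variables, coupled through free variables by a block diagonal matrix $M$. We show that a formulation of small excess contains a copy of almost every original variable. If a single cell in each group had only sparse columns, then $M$ could be described by too few parameters.

We begin with the choice of $M$. The next lemma is a block diagonal version of the counting argument for rigid matrices [14]. The property it gives is close to the outer dimension of Paturi and Pudlák [10].

We use the following theorem of Rónyai, Babai and Ganapathy [11]. The *zero pattern* of a list of polynomials at a point records which of them vanish there. A list of polynomials in $\nu$ variables, with degrees summing to at most $\Delta$, has at most $\binom{\Delta+\nu}{\nu}\le(\Delta+1)^\nu$ zero patterns.

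**Lemma 4.1.** *Let $w$ divide $f$. There is a block diagonal $f\times f$ matrix $M$, with $w\times w$ blocks and block entries in $\{1,\dots,200f^5\}$, that has the following property. Let $I\subseteq\{1,\dots,f\}$ with $|I|\ge15f/16$. Let $y_i,y_i'$ $(i\in I)$ be real vectors that span a space of dimension at most $9f/8$. If a linear map sends $y_i$ to $e_i$ and $y_i'$ to $Me_i$ for all $i\in I$, then these vectors have more than $fw/4$ nonzeros in total.*

*Proof.* Put $L=200f^5$. There are $L^{fw}$ candidates for $M$, and we count those that fail.

Suppose that $M$ fails, with vectors $y_i,y'_i$. They use at most $fw/4$ coordinates, so we may regard them as columns of an $f^2\times2f$ array. The $y_i$ are independent, because their images are. Complete them to a basis of the span by vectors $y'_j$, $j\in J\subseteq I$. Then $|J|\le3f/16$. Choose a nonzero maximal minor $\psi_0$ of this basis.

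The *type* of the failure consists of $I$, $J$, the positions of the nonzeros, and the rows of the minor. These rows are among the at most $fw/4$ nonzero rows. The number of types is therefore at most

$$3^f\,(2f^3+1)^{fw/4}\,2^{fw/4}\le(27f^2)^{fw/2}. \tag{8}$$

Fix a type. Take as parameters the values of the nonzeros, together with the block entries of the columns $Me_j$ for which $j\in J$ or $j\notin I$. There are at most $f/4$ such columns, and so at most $fw/2$ parameters. For $i\in I$ write

$$y_i'=\sum_{l\in I}\xi_ly_l+\sum_{j\in J}\eta_jy_j'.$$

Applying the linear map gives

$$Me_i=\sum_{l\in I}\xi_le_l+\sum_{j\in J}\eta_jMe_j.$$

By Cramer's rule, the $a$-th block entry of $M$ therefore has the form $\psi_a/\psi_0$, for $a=1,\dots,fw$. Here $\psi_0$ and the $\psi_a$ are polynomials in the parameters, of degree at most $2f+1\le3f$, and they depend only on the type.

At a point with $\psi_0\ne0$, the zero pattern of the polynomials $\psi_a-\ell\psi_0$, for $1\le a\le fw$ and $1\le\ell\le L$, determines $M$. Their degrees sum to at most $3f^3L$. So each type accounts for at most $(4f^3L)^{fw/2}$ matrices. By (8), at most $(108f^5L)^{fw/2}<L^{fw}$ matrices fail. □

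We now describe a cell. The vectors $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$ sum to zero, and any three of them are independent. Choose eight rational vectors close to each, no two of them parallel, and clear denominators. This gives fixed integer vectors $(\alpha_t,\beta_t,\gamma_t)$, $t=1,\dots,32$, in four classes of eight, with all $\gamma_t\ne0$. A *transversal* is a choice of one vector from each class. By continuity, every transversal spans $\mathbb R^3$ and has a linear dependence with four positive coefficients.

The problem has $f$ groups of $k$ cells. Its variables are $x_{ist}\ge0$, for $1\le i\le f$, $1\le s\le k$ and $1\le t\le32$, and free variables $u_1,\dots,u_f$. The constraints are

$$\sum_{s,t}\alpha_tx_{ist}+(Mu)_i=b_i,\qquad \sum_{s,t}\beta_tx_{ist}-u_i=b'_i,\qquad \sum_t\gamma_tx_{ist}=b_{is}. \tag{9}$$

Choose the right hand side so that $x=(1,\dots,1)$, $u=0$ is feasible, and minimize $\sum x_{ist}$. The primal problem is strictly feasible, and zero multipliers are strictly feasible for the dual. The rank assumptions of Section 2 hold.

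Here $n=32fk$. A nonnegative column has at most three nonzeros, and a free column has $w+1$. Eliminate the cell rows first, each with $d_v\le3$. The other rows then form components of size at most $2w$. For $k=w^p$ this gives

$$\operatorname{cost}_p(A)\le 32fk\,4^p+f(w+2)^p+fk\,3^p+2f(2w)^p\le600fw^p. \tag{10}$$

Substituting for $u$ gives $P=\{x\ge0:\hat Ax=\hat b\}$, where column $(i,s,t)$ of $\hat A$ is

$$\hat A_{ist}=\begin{bmatrix}\alpha_te_i+\beta_tMe_i\\ \gamma_te_{is}\end{bmatrix}. \tag{11}$$

The matrix $\hat A$ has full row rank $\hat m=f+fk$. The recession cone of $P$ is $P_0=\{x\ge0:\hat Ax=0\}$. Every transversal of every cell is the support of a vector in $P_0$. The sum of these vectors is strictly positive, so $P_0$ spans $\ker\hat A$.

**Lemma 4.2.** *Let (4) be a formulation of (9) of excess at most $r$. After some rows and columns of $B$ are deleted and the other columns are rescaled, the following holds. The matrix $B$ has at most $\hat m+r$ rows. Moreover, there is a matrix $\Lambda$ with $\dim\ker\Lambda\le2r$ such that all but at most $r$ columns of $\hat A$ occur as columns of $\Lambda B$.*

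*Proof.* Let $Q_0$ be the recession cone of (4). By the Minkowski–Weyl theorem, the linear part of the affine map sends $Q_0$ onto $P_0$. Delete the variables that vanish on $Q_0$, change signs where needed, and delete dependent rows. Then

$$Q_0=\{z: Bz=0,\ z_j\ge0\ (j\in S)\}$$

for some index set $S$. This cone has a point with $z_S>0$, so it spans $\ker B$.

Each coordinate of the linear map is nonnegative on $Q_0$. By Farkas' lemma, used as in [15], the map agrees on $\ker B$ with a matrix $\Pi\ge0$ whose columns outside $S$ are zero. Thus

$$\Pi Q_0=P_0,\qquad \Pi(\ker B)=\ker\hat A.$$

The second equation gives $\dim\ker B\ge n-\hat m$, so $B$ has at most $\hat m+r$ rows. It also shows that $\hat A\Pi$ vanishes on $\ker B$. Hence $\hat A\Pi=\Lambda B$ for some $\Lambda$.

Call an index $j$ of $x$ *missing* if no column of $\Pi$ has support $\{j\}$, and let $\mu$ be the number of missing indices. For a missing $j$, choose eight transversals of its cell that pairwise meet only in $j$. Each is the support of a nonnegative combination of columns of $\Pi$. So each contains the support of some column that is nonzero at $j$. These supports have at least two elements, and the eight columns are therefore distinct.

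A column obtained in this way has at most four nonzeros, so it is counted for at most four indices. Hence $\Pi$ has at least $2\mu$ such columns, in addition to at least $n-\mu$ columns with a single nonzero. It follows that $n+\mu\le n+r$.

Rescale the variables so that the columns of $\Pi$ with a single nonzero become unit vectors. Then $\Lambda B=\hat A\Pi$ contains all but at most $\mu\le r$ columns of $\hat A$. In particular $\operatorname{rank}\Lambda\ge\hat m-r$. Since $\Lambda$ has at most $\hat m+r$ columns, $\dim\ker\Lambda\le2r$. □

**Theorem 4.3.** *There is a constant $c_0>0$ with the following property. Let $p\in\{1,2\}$, and let $N\ge1/c_0$ and $0\le r\le c_0N$ be integers. Then there is a problem (1) with $\operatorname{cost}_p(A)\le N$ such that every formulation (4) of excess at most $r$ satisfies*

$$\min\{\varphi_p(H(B)),\ \varphi_p(K(B))\}\ \ge\ \frac{c_0N^2}{r+N^{1/(p+1)}}.$$

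*For $p=1$ the same bound holds for the number of nonzeros of $B$. The problem has integer entries of $O(\log N)$ bits, and both it and its dual are strictly feasible.*

*Proof.* Put

$$D=\max\{16r,\ N^{1/(p+1)}\},\qquad w=\left\lfloor\left(\frac N{1200D}\right)^{1/p}\right\rfloor,\qquad k=w^p.$$

If $c_0$ is small, then $1\le w\le D$ and $w^p\ge N/(4800D)$. Let $f$ be the least multiple of $w$ with $f\ge D$. Then $f\le2D$ and $r\le f/16$. Take problem (9) with $M$ from Lemma 4.1. By (10), its cost is at most $N$.

Let $B$ be the matrix of a formulation of excess at most $r$. The changes made in Lemma 4.2 do not increase the quantities to be bounded, so we assume that they have been made. Let $I$ be the set of groups all of whose columns occur in $\Lambda B$. Then $|I|\ge f-r\ge15f/16$. For $i\in I$ choose columns $B_{ist}$ of $B$ with $\Lambda B_{ist}=\hat A_{ist}$. Let $\kappa_{is}$ be the largest number of nonzeros among the 32 columns of cell $(i,s)$, and put

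$$\Gamma=\sum_{i\in I}\sum_{s=1}^k\kappa_{is}.$$

We first bound $\Gamma$ from below. In each group $i\in I$ take a cell with the least $\kappa_{is}$. Three of the vectors $(\alpha_t,\beta_t,\gamma_t)$ form a basis of $\mathbb R^3$. By (11), there are linear combinations $y_i,y_i'$ of the corresponding three columns of $B$ with

$$\Lambda y_i=\begin{bmatrix}e_i\\0\end{bmatrix},\qquad \Lambda y_i'=\begin{bmatrix}Me_i\\0\end{bmatrix}.$$

Together these vectors span a space of dimension at most $f+\dim\ker\Lambda\le9f/8$. They have at most $6\sum_{i\in I}\min_s\kappa_{is}\le6\Gamma/k$ nonzeros. Lemma 4.1 now gives

$$\Gamma>fkw/24. \tag{12}$$

In particular $B$ has at least $\Gamma$ nonzeros, and $K(B)$ has at least $\Gamma$ edges.

For $H(B)$, select a column with $\kappa_{is}$ nonzeros from every cell of every group in $I$. These columns are independent, because the lower parts of their images (11) are nonzero multiples of distinct unit vectors. A nonzero term of a nonzero maximal minor assigns distinct rows to them, each row being nonzero in its column. The row assigned to cell $(i,s)$ has degree at least $\kappa_{is}-1$ in $H(B)$. Hence the numbers of vertices and edges of $H(B)$ add up to at least $\Gamma/2$.

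The matrix $B$ has at most $3fk$ rows and $33fk$ columns. By (2) and (12), both graphs have

$$\varphi_p=\Omega(fkw^p)=\Omega(fw^{2p})=\Omega(N^2/D).$$

For $p=1$, (12) gives the same order for the number of nonzeros. Since $D\le16\,(r+N^{1/(p+1)})$, the theorem follows. □

Theorems 3.4 and 4.3 show that, in the worst case, arbitrary reformulation gains only a constant factor over well chosen Gaussian pivots.

The free variables of the example can also be hidden, in the sense of [9]. Replace the second equation of (9) by

$$u_i^\pm=\sum_{s,t}\max\{\pm\beta_t,0\}\,x_{ist},\qquad u_i^\pm\ge0,$$

and substitute $u_i=u_i^+-u_i^--b_i'$. The result is a standard form problem of cost $O(N)$, and each new bound is implied by a single row. Its feasible set still projects onto $P$. The lower bound therefore applies to any presolve that relaxes these bounds and eliminates all but $r$ of the new variables.

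## 5 THE WORST CASE OF THE MARKOWITZ RULE

We now compare the best pivots with those of [9]. Let $\rho_i$ and $\kappa_j$ be the current numbers of nonzeros in row $i$ and column $j$. With the tolerances used there, an entry of a free column is a candidate if

$$|a_{ij}|\ge10^{-3}\max_l|a_{lj}|\qquad\text{and}\qquad(\kappa_j-1)(\rho_i-1)\le4(\kappa_j+\rho_i). \tag{13}$$

The rule pivots on a candidate with the least $(\kappa_j-1)(\rho_i-1)$ and repeats until no candidate is left. We assume exact arithmetic, with entries that cancel removed from the counts.

**Theorem 5.1.** *For every $k\ge2$ there is a problem (1) with $k$ free variables such that, for $p=1,2$:*

*(a) $\operatorname{cost}_p(A)=O(k)$, and some complete elimination also has cost $O(k)$;*

*(b) the rule above eliminates all free variables and leaves a matrix $A'$ for which $\varphi_p(H(A'))$ and $\varphi_p(K(A'))$ are both $\Omega(k^{p+1})$.*

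*Proof.* Name the rows $g$, $a_1,\dots,a_{k+1}$, $o_1,\dots,o_k$ and $o_1',\dots,o_k'$. Write $e(\cdot)$ for their unit vectors. With $\theta=1-1/k$, put

$$v_t=e(a_t)-\theta\big(e(a_{t+1})+e(o_t)+e(o_t')\big)+1000\,e(g).$$

The free columns are $v_1,\ v_2-v_1,\dots,\ v_k-v_{k-1}$. The nonnegative columns are 40 copies of $e(g)$ and 20 copies of every other unit vector. In the order $g,a_1,o_1,o_1',a_2,\dots$ the graph $H(A)$ has bounded bandwidth, so the cost is $O(k)$.

The free columns, restricted to the rows $o_1,\dots,o_k$, form a nonsingular bidiagonal matrix. Pivoting in these rows replaces $e(o_t)$ by $e(o_t)+v_t/\theta$, which is supported on $a_t,a_{t+1},o_t',g$. The other unit columns do not change. With $g$ ordered last, the cost is again $O(k)$. This proves (a).

For (b) we show by induction that the following holds before step $t$. The rows $a_1,\dots,a_{t-1}$ have been removed. The free columns are $v_t$ and the differences $v_{j+1}-v_j$ for $t\le j<k$. Each copy of $e(a_s)$ with $s<t$ has become

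$$\theta^{t-s}e(a_t)+\sum_{j=s}^{t-1}\theta^{j-s}\big(\theta e(o_j)+\theta e(o_j')-1000\,e(g)\big). \tag{14}$$

All other nonnegative columns are unchanged.

Every remaining row has at least 20 nonzeros, and every difference $v_{j+1}-v_j$ has seven. These columns fail the second test in (13), since $6(\rho-1)>4(7+\rho)$ for $\rho>17$.

The column $v_t$ has five nonzeros and passes the second test in every row. Only its entries in $a_t$ and $g$ pass the first test. Row $a_t$ has at most $20t+2$ nonzeros, while row $g$ has $20t+21$. The rule therefore pivots in row $a_t$.

This pivot replaces each column $y$ by $y-y_{a_t}v_t$. It turns $v_{t+1}-v_t$ into $v_{t+1}$, leaves the later differences unchanged, and gives (14) for $t+1$. This completes the induction.

After step $k$, the columns that started as $e(a_s)$ are nonzero in all the rows $o_s,\dots,o_k$. Both $H(A')$ and $K(A')$ thus have $\Omega(k^2)$ edges and $O(k)$ vertices, and (2) proves (b). □

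The new entries in the rows $o_j$ are at least $\theta^k\ge1/4$, so the fill-in is not numerically negligible. No pivot rule can be worse in order of magnitude, because a matrix with at most $N$ rows and columns has cost $O(N^{p+1})$.

## 6 CONCLUDING REMARKS

The presolve of [9] can be improved by a polynomial factor in the worst case: from $N^2$ to $N^{3/2}$ in storage, and from $N^3$ to $N^{5/3}$ in work. No complete elimination does better. For $1\le\tau\le N^{p/(p+1)}$, keeping $O(N/\tau)$ free variables suffices to limit the growth of the cost to a factor $O(\tau)$. Conversely, once $\tau$ exceeds a constant and stays below a small multiple of $N^{p/(p+1)}$, some problems need $\Omega(N/\tau)$ extra variables to keep the growth below $\tau$. A solver that is to stay close to the original cost must therefore keep some free variables, or some substitute for them. This supports the combination of elimination and regularization proposed in [9].

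Our costs are those of symbolic factorization, and they do not reflect methods that exploit low rank or fast matrix multiplication. The lower bound concerns formulations of the whole feasible set. It does not cover dualization or reductions that discard feasible points by using the objective. Finally, the pivots of Theorem 3.4 are chosen for sparsity, and we make no claim about their numerical stability.
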